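# An exact mean square stability condition for linear platoons with arbitrarily dependent lossy channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the loss statistics of individual channels can certify about a platoon when their joint statistics are unknown. We consider heterogeneous discrete-time predecessor-following platoons that transmit positions and use fixed linear controllers and compensation strategies. Each follower is mean square stable by itself, has zero stationary error at cruise speed, and is not exponentially unstable during an outage. Each channel has a known law, such as a Bernoulli or Gilbert–Elliott law. Channels more than $R$ places apart are independent, and the dependence is otherwise arbitrary. We prove that the platoon is exponentially mean square stable, uniformly over all such joint laws, if and only if $\sum 1/\kappa_i<1/2$ over every group of at most $R+1$ consecutive followers. Here $\kappa_i$ is the moment order at which follower $i$ alone loses stability, and we show that it is always finite. For any finite set of designs that are strictly string stable with ideal communication, the Bernoulli loss rate that can be tolerated uniformly in the platoon length lies between two decaying exponentials in $R$. Finally, if identical vehicles meet the same losses one after another with a fixed delay, then for infinitely many delays the errors grow exponentially along the string, however small the positive loss rate.

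**Keywords:** mean square stability; string stability; vehicle platoons; dependent packet losses.

## 1. Introduction

A platoon that exchanges data over wireless channels must keep its tracking errors small in spite of lost packets. Mean square stability (MSS) asks that the first two moments of the errors converge in time. String stability asks for bounds that do not depend on the number of vehicles. Both properties depend on the controller, on the strategy that replaces missing data, and on the law of the losses.

Gordon, Vargas and Peters [1] gave necessary and sufficient MSS conditions for heterogeneous linear platoons, and identified the compensation strategies that bring the mean and variance of the errors to zero. This explained their numerical comparison in [2]. Their channels may be correlated in space, but only at equal times, since the moment equations of [1] treat the vector of channel states as independent from one instant to the next.

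Other work treats string stability of the expected trajectory [3], several predecessors [4], burst losses [5], and stochastic delays [6]. More recently, sufficient conditions for string stability in expectation were obtained for a shared lossy network [7] and for independent random delays [8]. Exact conditions are known for independent additive noise channels [9]. In all these works the joint law of the channels is part of the model.

That joint law is rarely available. The law of one channel can be measured with two vehicles. The dependence between channels is created by obstacles and interferers, which successive vehicles meet at *different* times. Such dependence need not appear in any equal-time covariance. It matters because a disturbance also reaches successive vehicles at different times, so it can meet the same rare event repeatedly.

We therefore fix the law of each channel and leave the joint law unspecified, apart from a bound $R$ on the range of dependence. We use the followers of [1] that have zero stationary error and no exponentially unstable outage dynamics. The main contributions are the following.

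- We obtain a necessary and sufficient condition for exponential stability of any moment of order $r\ge1$, uniformly over all admissible joint laws (Theorem 1). Each follower has an index $\kappa_i$, and the reciprocal indices add over the range of dependence. For identical followers and Bernoulli channels, the MSS test is a single spectral radius. Its case $R=0$ is the test of [1].
- We show that zero stationary error forces $\kappa_i<\infty$ (Proposition 1). Without a bound on $R$, each such design can therefore be certified only up to a finite platoon length.
- For finitely many designs that are strictly string stable with ideal communication, we prove mean square string stability for every ordering and every admissible joint law, provided the loss rate is exponentially small in $R$. We also prove that this order is necessary (Theorem 2).
- For identical vehicles and losses attached to the road, we give an explicit condition on the time gap under which the errors grow exponentially along the string. The condition does not involve the loss rate, and every design meets it for infinitely many gaps (Theorem 3).

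The index $\kappa_i$ is the exponent that Kesten introduced for random linear recursions [10]. For triangular recursions with i.i.d. coefficient matrices, the tails are governed by the smallest relevant diagonal index [11], which corresponds here to equal-time correlation. For a plain product of random variables, the addition of reciprocal indices is the classical equality case of Hölder's inequality. The output of a platoon is instead a signed sum of many matrix products. The main step below, Lemma 4, shows that cancellation in this sum cannot prevent the worst case.

Section 2 describes the setup and Section 3 the state-space model. Section 4 contains the MSS conditions and Section 5 the string stability results. Section 6 gives an example and Section 7 concludes. The remaining proofs are in the Appendix.

### 1.1. Notation and preliminaries

We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced norm and $\rho(A)$ for the spectral radius. The $s$-th Kronecker power of $A$ is $A^{\otimes s}$. Expectation is denoted by $\mathcal E$, and $\|X\|_s=\mathcal E\{|X|^s\}^{1/s}$.

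A *word* $\sigma=\sigma_0\cdots\sigma_{m-1}$ is a finite binary sequence, and $|\sigma|=m$ is its length. Given matrices $A_0,A_1$, we put $A_\sigma=A_{\sigma_{m-1}}\cdots A_{\sigma_0}$. The empty word gives the identity. The letter $C$ denotes a positive constant that may change from line to line.

## 2. Platooning setup

### 2.1. Platoon with ideal communication

A leader, labeled $0$, is followed by $N$ vehicles. Vehicle $i$ has position $y_i(k)$, speed $\nu_i(k)=y_i(k)-y_i(k-1)$ and acceleration $a_i(k)=\nu_i(k)-\nu_i(k-1)$. With time headway $h_i>0$, its tracking error is

$$\zeta_i(k)=y_{i-1}(k)-y_i(k)-h_i\nu_i(k).\tag{1}$$

We write $\boldsymbol\zeta=[\zeta_1\ \cdots\ \zeta_N]^\top$ and $H_i(z)=1+h_i-h_iz^{-1}$. With ideal communication, a plant $G_i$ and a controller $K_i$ give $y_i=T_iy_{i-1}$, where $T_i=G_iK_i/(1+G_iK_iH_i)$.

All signals are deviations from a formation that cruises at constant speed with zero errors. They vanish for $k<0$. The deterministic sequence $y_0$ is called the *maneuver*. Since $(1+h_i)y_i(k)=h_iy_i(k-1)+y_{i-1}(k)-\zeta_i(k)$, for every horizon $J$ we have

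$$\max_{k\le J}|y_i(k)|\le\max_{k\le J}|y_0(k)|+\sum_{j=1}^i\max_{k\le J}|\zeta_j(k)|.\tag{2}$$

### 2.2. Platooning with data loss

Follower $i$ receives $y_{i-1}(k)$ if $\theta_i(k)=1$, and receives nothing if $\theta_i(k)=0$. Let $\mu_i$ be the law of $\theta_i$, and let $\mu_i(\sigma)$ be the probability that $\theta_i$ begins with the word $\sigma$.

**Assumption 1.** Each $\theta_i$ is stationary, with $0<\mu_i(0)<1$. There is $C_0\ge1$ such that, for all words $\sigma,\tau$,

$$C_0^{-1}\mu_i(\sigma)\mu_i(\tau)\le\mu_i(\sigma\tau)\le C_0\,\mu_i(\sigma)\mu_i(\tau).\tag{3}$$

A Bernoulli channel, with success probability $p$ and loss probability $q=1-p$, satisfies (3) with $C_0=1$. Gilbert–Elliott channels and other finite hidden Markov channels satisfy (3) when all their transition probabilities are positive.

**Definition 1.** A joint law of the channels has *range* $R$ if, for every $j$, the processes $(\theta_1,\dots,\theta_j)$ are independent of $(\theta_{j+R+1},\dots,\theta_N)$. The set of joint laws with range $R$ and marginals $\mu_1,\dots,\mu_N$ is denoted by $\mathcal P_R$.

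Thus $\mathcal P_0$ contains only the independent law, while $\mathcal P_{N-1}$ contains every joint law with the given marginals. Under a law of range $R$, channels that are pairwise more than $R$ apart are mutually independent.

### 2.3. Problem statement

**Definition 2.** Let $r\ge1$. The platoon is *stable of order $r$ over $\mathcal P_R$* if there are $C$ and $\lambda\in(0,1)$ such that, for every law in $\mathcal P_R$, every maneuver and every $k$,

$$\|\boldsymbol\zeta(k)\|_r\le C\sum_{j=0}^k\lambda^{k-j}|a_0(j)|.\tag{4}$$

For $r=2$ we call this MSS over $\mathcal P_R$. It implies that the mean and covariance of $\boldsymbol\zeta(k)$ tend to zero whenever the leader settles to a cruise speed. Our first goal is to characterize (4), whose constants may depend on $N$. Our second goal is a bound that is uniform in $N$.

## 3. State-space representation

The plant, controller and compensation strategy of a follower form the switched system

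$$x_i(k+1)=A_{i,\theta_i(k)}x_i(k)+\theta_i(k)\,b_i\,y_{i-1}(k),\qquad y_i(k)=c_ix_i(k),\tag{5}$$

with $x_i(k)\in\mathbb R^{n_i}$ and $x_i(0)=0$. In the notation of [1], $A_{i,0}=A_i$, $A_{i,1}=A_i+B_iC_{v_i}$, $b_i=B_iD_{v_i}$ and $c_i=C_{y_i}$. We omit $i$ when discussing one follower, and call $(A_0,A_1,b,c,h)$ its *design*. For $s>0$ define

$$\Lambda(s)=\lim_{m\to\infty}\frac1m\log\sum_{|\sigma|=m}\mu(\sigma)\|A_\sigma\|^s,\qquad \kappa=\sup\{s>0:\Lambda(s)<0\}.\tag{6}$$

The limit exists by (3) and submultiplicativity. We call $\kappa$ the *index* of the follower. It depends only on that follower and its own channel.

For a Bernoulli channel and an even integer $s$, there is the standard formula (compare [12])

$$\Lambda(s)=\log\rho\big(pA_1^{\otimes s}+qA_0^{\otimes s}\big).\tag{7}$$

Indeed, the $m$-th power of this matrix is $\mathcal E\{A_\sigma^{\otimes s}\}$. Its entries are bounded by $\mathcal E\{\|A_\sigma\|^s\}$, and they include the $s$-th moment of every entry of $A_\sigma$.

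**Assumption 2.** Each follower satisfies the following.

1. The vectors $A_\sigma b$ span $\mathbb R^n$, and so do the vectors $(cA_\sigma)^\top$.
2. $\rho(A_0)\le1$.
3. There are vectors $\xi,\eta$ such that
$$A_0\xi=A_1\xi+b=\xi,\qquad A_0\eta=A_1\eta=\eta+\xi,\qquad c\xi=1,\qquad c\eta=-h.\tag{8}$$
4. $\Lambda(2)<0$.

Item 1 is minimality, which can be arranged without changing the input-output map [13]. Item 2 allows any number of integrators during an outage, but no exponential growth. Item 4 says that the follower is mean square stable by itself.

Item 3 says that cruising is tracked exactly, whatever the losses. If the predecessor follows a ramp $u$ of slope $v$, then $x=\xi u+\eta v$ solves (5) with zero error. This property follows from the zero-convergence conditions of [1, Section 4]. To see this, put $\alpha=pA_1+qA_0$ and expand
$$(zI-\alpha)^{-1}pb=\xi+(z-1)\eta+O((z-1)^2).$$
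The double zeros at $z=1$ required in [1] give $C_v\xi+D_v=0$, $C_v\eta=0$, $c\xi=1$ and $c\eta=-h$. Together with $\alpha\xi+pb=\xi$ and $\alpha\eta=\eta+\xi$, these imply (8).

Since $A_0\xi=\xi$ and $\mu(0\cdots0)$ decays at most exponentially, $\Lambda$ is finite. It is convex, and $\Lambda(s)/s$ is nondecreasing. Hence $\kappa>2$, and $\Lambda$ is negative on $(0,\kappa)$. On $(\kappa,\infty)$ it is positive and strictly increasing.

Words of length less than $n$ suffice in item 1. Therefore every $n\times n$ matrix $X$ satisfies

$$\|X\|\le C\sum_{|\pi|,|\pi'|<n}|cA_{\pi'}XA_\pi b|.\tag{9}$$

Assumptions 1 and 2 are in force in the rest of this section and in Section 4.

**Lemma 1.** There are nonnegative random variables $\Psi_i(k,j)$, each a function of $\theta_i(j),\dots,\theta_i(k-1)$, such that

$$|a_i(k)|+|\zeta_i(k)|\le\sum_{j=0}^k\Psi_i(k,j)\,|a_{i-1}(j)|.\tag{10}$$

For each $s\in[1,\kappa_i)$ there are $C$ and $\lambda<1$ with $\|\Psi_i(k,j)\|_s\le C\lambda^{k-j}$.

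*Proof.* See Appendix A.1.

The next result shows that exact tracking of ramps always makes some moment unstable.

**Proposition 1.** There is a word $\sigma$, depending only on the design, with $\rho(A_\sigma)>1$. Consequently

$$\kappa\le\frac{\log(C_0/\mu(\sigma))}{\log\rho(A_\sigma)}<\infty.\tag{11}$$

*Proof.* Let $\mathcal V\subset\mathbb C^n$ be the smallest subspace that contains $\eta$ and is invariant under $A_0$ and $A_1$. Let $\mathcal V'$ be a maximal proper invariant subspace of $\mathcal V$. Then $\eta\notin\mathcal V'$, and $\xi=A_0\eta-\eta\in\mathcal V$. Use a bar for vectors and maps in the quotient $\mathcal V/\mathcal V'$.

If $\bar\xi=0$, then (8) shows that every $\bar A_\sigma$ fixes $\bar\eta\ne0$. This gives $\|A_\sigma\|\ge1$ for all $\sigma$, contradicting $\Lambda(2)<0$. Hence $\bar\xi\ne0$, and $\bar A_0^l\bar\eta=\bar\eta+l\bar\xi$ is unbounded in $l$.

Burnside's theorem [14] states that a unital algebra of complex matrices with no nontrivial invariant subspace is the full matrix algebra. Thus finitely many $\bar A_\pi$ span all linear maps on the quotient. For one of them, $\operatorname{tr}(\bar A_0^l\bar A_\pi)$ must be unbounded in $l$. Hence $\rho(A_0^lA_\pi)>1$ for some $l$, which gives $\sigma$.

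Repeating this word and using (3) yields $|\sigma|\Lambda(s)\ge s\log\rho(A_\sigma)-\log(C_0/\mu(\sigma))$. This proves (11). ∎

## 4. MSS conditions

We need three lemmas, which are proved in Appendices A.2–A.4. The first is a weighted form of the fractional coloring argument of Janson [15].

**Lemma 2.** Let the joint law have range $R$, and let $Z_i\ge0$ be a function of $\theta_i$. Let $s_i>0$ satisfy $r\sum_{i\in I}1/s_i\le1$ for every set $I$ of at most $R+1$ consecutive indices. Then $\|\prod_iZ_i\|_r\le\prod_i\|Z_i\|_{s_i}$.

The second is a standard estimate of Gärtner–Ellis type [16]. It says that, for $s>\kappa$, an amplification by $L$ has probability at least $L^{-s}$.

**Lemma 3.** For each $s>\kappa$ there is $\gamma>0$ such that, for all large $m$,
$$\mu\{\sigma:|\sigma|=m,\ \|A_\sigma\|\ge e^{\gamma m}\}\ge e^{-s\gamma m}.$$

The third turns a large matrix product into a large output. A single change of the channel law works for *every* input, which will allow us to iterate along the platoon.

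**Lemma 4.** Let $J,m\ge0$. Let $\mathcal W$ be a nonempty set of words of length $m$ with $\|A_\sigma\|\ge L$ for all $\sigma\in\mathcal W$. There is a channel law $\hat\mu\le\mu/\mu(\mathcal W)$ under which the response $y$ of (5) to any deterministic predecessor trajectory $u$ satisfies

$$\mathcal E_{\hat\mu}\Big\{\max_{k\le J+m+3n}|y(k)|\Big\}\ge\frac{L}{C(J+1)^{n+1}}\max_{k\le J}|u(k)|.\tag{12}$$

The law $\hat\mu$ does not depend on $u$. The constant $C$ depends only on the design and on $\mu$.

We can now state the main result.

**Theorem 1.** Consider a platoon satisfying Assumptions 1 and 2. Let $r\ge1$ and $R\ge0$, and define

$$\Sigma_R=\max_{1\le i\le N}\ \sum_{j=i}^{\min(i+R,N)}\frac1{\kappa_j}.\tag{13}$$

1. The platoon is stable of order $r$ over $\mathcal P_R$ if and only if $\Sigma_R<1/r$.
2. If $\Sigma_R>1/r$, there is a stationary law in $\mathcal P_R$ under which
$$\limsup_{k\to\infty}\frac1k\log\mathcal E\{|\boldsymbol\zeta(k)|^r\}>0$$
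for every nonzero maneuver with bounded acceleration.

In particular, the platoon is mean square stable over $\mathcal P_R$ if and only if $\Sigma_R<1/2$.

*Proof.* *Necessity.* We first prove statement 2. Let $I=\{i_0,\dots,i_1\}$ attain the maximum in (13). Choose $s_i>\kappa_i$, $i\in I$, such that $S=\sum_{i\in I}1/s_i>1/r$. Let $\gamma_i$ be given by Lemma 3.

*Step 1: an episode in which the gains multiply.* Let $M$ be a large integer. For $i\in I$, put $m_i=\lfloor M/(s_i\gamma_i)\rfloor$, and let $\mathcal W_i$ be the set of words of length $m_i$ in Lemma 3. Then $\mu_i(\mathcal W_i)\ge e^{-M}$, and $\|A_{i,\sigma}\|\ge C^{-1}e^{M/s_i}$ on $\mathcal W_i$. For $i\notin I$, put $m_i=0$ and let $\mathcal W_i$ consist of the empty word.

Set $J_0=0$ and $J_i=J_{i-1}+m_i+3n_i$, and write $J(M)=J_{i_1}$, so that $J(M)\le CM$. Lemma 4, with horizon $J_{i-1}$, gives laws $\hat\mu_{i,M}\le e^M\mu_i$. For $i\notin I$ we have $\hat\mu_{i,M}=\mu_i$.

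Let $\mathbb Q_M$ be the product of these laws. Under $\mathbb Q_M$, the trajectory $y_{i-1}$ is independent of $\theta_i$. We may thus apply (12) conditionally on the preceding channels, for $i=1,\dots,i_1$. With $D=\sum_i(n_i+1)$, this gives

$$\mathcal E_{\mathbb Q_M}\Big\{\max_{k\le J(M)}|y_{i_1}(k)|\Big\}\ge C^{-1}M^{-D}e^{MS}|y_0(0)|.\tag{14}$$

*Step 2: hiding the episodes in the given marginals.* We use a splitting construction in the manner of Nummelin [17], with a coin shared by the channels in $I$. The channels outside $I$ have their prescribed laws and are independent of each other and of everything else.

Cut time into consecutive blocks. Their types $M\ge M_0$ are i.i.d., with probabilities proportional to $M^{-3}$, where $M_0$ is large enough for Step 1. A block of type $M$ has length $J(M)$, so the mean block length is finite.

Consider such a block and put $\delta_M=e^{-M}/(2C_0)$. By (3), the $\mu_i$-conditional law of the word in this block, given the past of channel $i$, is at least $\mu_i/C_0\ge\delta_M\hat\mu_{i,M}$. It can therefore be written as
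$$\delta_M\hat\mu_{i,M}+(1-\delta_M)\mu_i',$$
where $\mu_i'$ is a probability law that depends on that past. Toss one coin with success probability $\delta_M$. On success, the channels in $I$ draw their words independently from the laws $\hat\mu_{i,M}$. Otherwise, they draw them independently from the laws $\mu_i'$.

Each channel then has exactly the law $\mu_i$. The joint law has range $R$, because two groups of indices that are more than $R$ apart cannot both meet $I$.

Average the first $t$ time shifts of this joint law. By compactness, the averages have a weak limit point $\mathbb P$ as $t\to\infty$. It is stationary and has the same marginals and independence structure, so $\mathbb P\in\mathcal P_R$. By the elementary renewal theorem, blocks of type $M$ start with a limiting frequency proportional to $M^{-3}$. Hence, on events determined by the times $0,\dots,J(M)-1$,

$$\mathbb P\ge C^{-1}M^{-3}e^{-M}\,\mathbb Q_M.\tag{15}$$

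*Step 3: growth of the errors.* Take a nonzero maneuver with bounded acceleration. By stationarity we may assume that $y_0(0)\neq0$. Since $|y_0(k)|\le C(k+1)^2$, inequalities (2) and (14) give, for each large $M$, a time $k_M\le J(M)$ with
$$\mathcal E_{\mathbb Q_M}\{|\boldsymbol\zeta(k_M)|\}\ge C^{-1}M^{-D-1}e^{MS}.$$
The vector $\boldsymbol\zeta(k_M)$ depends only on losses before time $J(M)$. By (15) and Jensen's inequality,
$$\mathcal E_{\mathbb P}\{|\boldsymbol\zeta(k_M)|^r\}\ge C^{-1}M^{-3-r(D+1)}e^{M(rS-1)}.$$
The right side grows exponentially in $M$. The errors at each fixed time are bounded, so $k_M\to\infty$. Since $k_M\le CM$, statement 2 follows. It excludes (4) when $\Sigma_R>1/r$.

Now suppose that $\Sigma_R=1/r$ and that (4) holds. Let $a_0$ be a unit pulse. Then $\mathcal E\{|\boldsymbol\zeta(k)|^r\}\le C\lambda^{rk}$ for every law in $\mathcal P_R$, while $|\boldsymbol\zeta(k)|\le C^{k+1}$ for every loss pattern. For some $r'>r$, the moment $\mathcal E\{|\boldsymbol\zeta(k)|^{r'}\}$ is therefore bounded for every law in $\mathcal P_R$. This contradicts statement 2 for $r'$.

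*Sufficiency.* Let $\Sigma_R<1/r$, and choose $s_i<\kappa_i$ satisfying the hypothesis of Lemma 2. Iterating (10) gives

$$|\zeta_i(k)|\le\sum_{0\le k_0\le\cdots\le k_i=k}|a_0(k_0)|\prod_{l=1}^i\Psi_l(k_l,k_{l-1}).\tag{16}$$

By Lemmas 1 and 2, each product has $r$-norm at most $C\lambda^{k-k_0}$, where $C$ and $\lambda<1$ do not depend on the joint law. For given $k_0$ there are at most $(k-k_0+1)^{N}$ terms. Minkowski's inequality now gives (4), with a slightly larger $\lambda$. ∎

Theorem 1 assigns a cost $1/\kappa_i$ to each follower and a budget $1/2$ to each group of possibly dependent channels. Statement 2 remains true if $\mathbb P$ is mixed, with any positive weight, into the independent law. The destabilizing law can thus be arbitrarily close to independence in total variation.

**Remark 1.** Some strategies in [1] have a vector $\xi$ as in (8) but no vector $\eta$. For a platoon starting from rest, Lemma 1 then holds with speeds in place of accelerations (see Appendix A.1), and so does the sufficiency proof. An example is holding the last received position at the input of a stable loop. Each reception resets the held value, so $\kappa=\infty$. For fixed $N$ and bounded leader speed, all moments of the errors are then bounded under every joint law. By Proposition 1 and Theorem 1, no design satisfying Assumption 2 has this robustness.

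### 4.1. Channels correlated only at equal times

Suppose, as in [1], that the vectors $\Theta(k)=[\theta_1(k)\ \cdots\ \theta_N(k)]^\top$ are i.i.d. The factors of each product in (16) involve disjoint time intervals, so they are independent. Thus (4) holds for these laws whenever $1\le r<\min_i\kappa_i$, whatever the covariance of $\Theta(k)$. This is the threshold of independent channels. The sum in (13) is therefore caused by dependence between different times.

### 4.2. Homogeneous platoon analysis

**Corollary 1.** Under Assumption 2, let the followers be identical, and let each channel be Bernoulli with success probability $p\in(0,1)$. Put $m=\min(N,R+1)$. The platoon is mean square stable over $\mathcal P_R$ if and only if

$$\rho\big(pA_1^{\otimes2m}+qA_0^{\otimes2m}\big)<1.\tag{17}$$

It is mean square stable over all joint laws if and only if $N<\kappa/2$, and $\kappa/2$ is finite.

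*Proof.* Here $\Sigma_R=m/\kappa$, and $2m<\kappa$ is equivalent to $\Lambda(2m)<0$. Apply (7), Theorem 1 and Proposition 1. ∎

For $m=1$, the matrix in (17) is the matrix $\alpha\otimes\alpha+\delta$ of [1]. In general, the second moment of $m$ dependent followers is as hard to stabilize as the moment of order $2m$ of one follower.

## 5. String stability conditions

### 5.1. Channels with a finite range of dependence

**Assumption 3.** The followers are taken from a finite set of designs that satisfy items 1–3 of Assumption 2. Each design has $\rho(A_1)<1$. Its ideal-communication transfer function $T(z)=c(zI-A_1)^{-1}b$ is *strictly string stable*: for some $\epsilon_0>0$ and all $\omega$,

$$|T(e^{\mathrm j\omega})|\le1-\epsilon_0|1-e^{\mathrm j\omega}|^2.\tag{18}$$

Condition (18) says that $|T|<1$ away from $\omega=0$ and that the maximum at $\omega=0$ is nondegenerate.

**Theorem 2.** Under Assumption 3 there are $q_0,q_1\in(0,1)$ and $C$, depending only on the set of designs, such that the following holds for every $R\ge0$.

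1. Suppose that each channel, given its own past, loses each packet with probability at most $q_0^{R+1}$. Then, for every $N$, every assignment of designs to vehicles and every joint law of range $R$,
$$\sum_{i=1}^N\sum_{k\ge0}\mathcal E\{\zeta_i(k)^2\}+\max_{i\le N}\sum_{k\ge0}\mathcal E\{\nu_i(k)^2\}\le C\sum_{k\ge0}\nu_0(k)^2.\tag{19}$$
2. Suppose that $N\ge R+1$ identical followers have Bernoulli channels with $q_1^{R+1}<q\le1/2$ and $\Lambda(2)<0$. Then some stationary law in $\mathcal P_R$ makes the left side of (19) infinite for every nonzero maneuver with square-summable speed deviation.

*Proof.* See Appendix A.5.

Since $\rho(A_1)<1$, formula (7) gives $\Lambda(2)<0$ for all small $q$. For large $R$, the loss rate up to which (19) can be guaranteed thus lies between $q_0^{R+1}$ and $q_1^{R+1}$. We do not claim that the two bases coincide.

### 5.2. Losses attached to the road

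The law built in Theorem 1 is a worst case. We now show that the simplest model of location-dependent losses also defeats string stability. Let $\vartheta(t)$, $t\in\mathbb Z$, be one loss sequence with law $\mu$. Let each vehicle meet it $d\ge1$ samples after its predecessor:
$$\theta_i(k)=\vartheta(k-id).$$
If $\mu$ is Bernoulli, each channel is i.i.d. and the entries of $\Theta(k)$ are independent at every time $k$. Define
$$\Gamma_d=\max_{|\sigma|=d-1}|cA_\sigma b|,$$
which does not depend on $\mu$.

**Theorem 3.** Consider identical followers satisfying Assumptions 1 and 2, with the channels above. Let $y_0$ be a unit pulse. If $\Gamma_d>2d$, then

$$\liminf_{N\to\infty}\frac1N\log\Big(\max_{i\le N}\sup_k\mathcal E\{\zeta_i(k)^2\}\Big)\ge2\log\frac{\Gamma_d}{2d}>0.\tag{20}$$

Moreover, there are $C,\gamma>0$, depending only on the design, such that any $2n$ consecutive positive integers include a $d$ with $\Gamma_d\ge C^{-1}e^{\gamma d}$.

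*Proof.* Put $Y_i(s)=y_i(s+id)$. Solving (5) gives
$$Y_i(s)=\sum_{t<s}g(s,t)\,Y_{i-1}(t+d),\qquad g(s,t)=cA_{\vartheta(s-1)}\cdots A_{\vartheta(t+1)}b\,\vartheta(t).$$

Consider the event that $\vartheta=0$ on $[-d,-1]\cup[d,2d-1]$ and that $\vartheta$ equals a prescribed word on $[0,d-1]$. Its probability is positive and does not depend on $N$. On this event, the first outage and induction on $i$ show that $Y_i(s)=0$ for $s<0$. With the second outage, only the terms $0\le t<d$ contribute when $s<2d$. The vectors $U_i=[Y_i(d)\ \cdots\ Y_i(2d-1)]^\top$ therefore obey the deterministic recursion
$$U_i=\mathcal RU_{i-1},\qquad \mathcal R_{t't}=g(t'+d,t),\quad 0\le t,t'<d.$$

In $\operatorname{tr}\mathcal R=\sum_{t=0}^{d-1}g(t+d,t)$, only the term $t=0$ involves $\vartheta(0)$. Choose $\vartheta(1)\cdots\vartheta(d-1)$ to attain $\Gamma_d$. The two values of $\vartheta(0)$ then give traces that differ by $\Gamma_d$ in absolute value. For one of them, $\varrho:=\rho(\mathcal R)\ge\Gamma_d/(2d)>1$.

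Take a left eigenvector of $\mathcal R$ for an eigenvalue of modulus $\varrho$, and an index $t_0$ at which it is nonzero. By stationarity we may place the leader's pulse at time $d+t_0$. Then $|U_N|\ge C^{-1}\varrho^N$ on the event. By (2), for large $N$,
$$\sum_{i\le N}\ \sum_{k\le(N+2)d}\mathcal E\{\zeta_i(k)^2\}\ge\frac{\varrho^{2N}}{CN}.$$
The sum has $O(N^2)$ terms, which proves (20).

For the last claim, take $\sigma$ from Proposition 1 and put $\gamma=|\sigma|^{-1}\log\rho(A_\sigma)$. The first $m$ symbols of $\sigma\sigma\cdots$ form a word $\tau$ with $\|A_\tau\|\ge C^{-1}e^{\gamma m}$. By (9), $\Gamma_d\ge C^{-1}e^{\gamma m}$ for some $d\in[m+1,m+2n-1]$. ∎

## 6. Numerical example

Take $G(z)=1/(z-1)$ and $K(z)=z/(h(z-1))$ with $h>1$. Then $T(z)=1/(hz-h+1)$ and $|T(e^{\mathrm j\omega})|^{-2}=1+h(h-1)|1-e^{\mathrm j\omega}|^2$, so (18) holds. We use the extrapolation strategy described in [1], which replaces a missing position by $\hat y(k)=2\hat y(k-1)-\hat y(k-2)$. With state $[\hat y(k-1)\ \ \hat y(k-2)\ \ y(k)]^\top$,

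$$A_0=\begin{bmatrix}2&-1&0\\1&0&0\\ \frac2h&-\frac1h&1-\frac1h\end{bmatrix},\quad A_1=\begin{bmatrix}0&0&0\\1&0&0\\0&0&1-\frac1h\end{bmatrix},\quad b=\begin{bmatrix}1\\0\\ \frac1h\end{bmatrix},\quad c=\begin{bmatrix}0&0&1\end{bmatrix}.$$

Items 1–3 of Assumption 2 hold, with $\xi=[1\ \ 1\ \ 1]^\top$ and $\eta=-[1\ \ 2\ \ h]^\top$.

The third state is a stable filter of the first two. The sign of $\Lambda$ is therefore decided by the upper left $2\times2$ blocks $E_0,E_1$. These satisfy $E_1E_0^lE_1=-lE_1$, so a burst of $l$ losses between two receptions multiplies the product by $-l$. For a Bernoulli channel, summing over burst lengths shows that $\sum_\sigma\mu(\sigma)\|E_\sigma\|^s$, taken over all words, is finite exactly when $p\sum_lq^ll^s<1$. By submultiplicativity, this finiteness is equivalent to exponential decay. Condition (17) thus becomes

$$(1-q)\sum_{l\ge1}q^l\,l^{2m}<1.\tag{21}$$

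The critical loss probabilities, rounded, are as follows.

| Dependent channels $m$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Critical $q$ | 1/3 | 0.161 | 0.080 | 0.039 | 0.019 | 0.00055 |

At a loss rate of 5%, a platoon of any length is mean square stable under every equal-time correlation. Yet there is a stationary joint law, with the same Bernoulli channels, under which four followers are mean square unstable.

For losses attached to the road, take $h=4$. The pulse response along the pattern $1000\,1000\cdots$ gives $\Gamma_{20}>123$. With $d=20$, Theorem 3 shows that the peak second moment grows asymptotically by a factor greater than 9 per vehicle, for every $q\in(0,1/3)$.

## 7. Conclusions and future work

For linear followers with zero stationary error and no exponentially unstable outage dynamics, we found exactly when single-channel statistics certify exponential moment stability. The reciprocal indices of the followers add over the range of dependence, and each index is finite. Correlation at equal times causes no loss of stability in time, whereas dependence across times can. For strictly string stable designs, a bound uniform in the platoon length holds at loss rates exponentially small in the range, and this order is necessary.

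The results concern fixed linear strategies and packets that carry only a position. Strategies whose gains depend on the age of the data, and packets with more content, are outside this model. The exact exponential rate in Theorem 2 and the smallest destabilizing delay in Theorem 3 remain open.

## Appendix

### A.1. Proof of Lemma 1

Put $e=x_i-\xi y_{i-1}-\eta\nu_{i-1}$. From (5) and (8),
$$e(k+1)=A_{\theta_i(k)}e(k)-(\xi+\eta)\,a_{i-1}(k+1),\qquad e(-1)=0.$$
Hence $e(k)=-\sum_{j\le k}\Phi(k,j)(\xi+\eta)a_{i-1}(j)$, where $\Phi(k,j)=A_{\theta_i(k-1)}\cdots A_{\theta_i(j)}$ and $\Phi(j,j)=I$.

Let $\nabla$ be the backward difference. Since $y_i=ce+y_{i-1}-h\nu_{i-1}$,
$$a_i=c\nabla^2e+a_{i-1}-h\nabla a_{i-1},\qquad \zeta_i=-ce-hc\nabla e+h^2a_{i-1}.$$
Thus (10) holds with $\Psi_i(k,j)=C\sum_{l=\max(j,k-2)}^k\|\Phi(l,j)\|$. The moment bound follows from stationarity and $\Lambda(s)<0$.

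For Remark 1, use $e=x_i-\xi y_{i-1}$ instead. Then $e(k+1)=A_{\theta_i(k)}e(k)-\xi\nu_{i-1}(k+1)$, $\nu_i=c\nabla e+\nu_{i-1}$ and $\zeta_i=-ce-h\nu_i$. ∎

### A.2. Proof of Lemma 2

Lay half-open arcs of lengths $r/s_1,r/s_2,\dots$ end to end around a circle of length one. By hypothesis, any $R+1$ consecutive arcs are disjoint.

For a set $B$ of indices, let $\ell_B$ be the length of the set of points covered by exactly the arcs in $B$. Then $\sum_B\ell_B=1$ and $\sum_{B\ni i}\ell_B=r/s_i$. If $\ell_B>0$, the indices in $B$ are pairwise more than $R$ apart, so the corresponding $Z_i$ are independent. Hölder's inequality gives
$$\mathcal E\Big\{\prod_iZ_i^r\Big\}=\mathcal E\Big\{\prod_B\Big(\prod_{i\in B}Z_i^{s_i}\Big)^{\ell_B}\Big\}\le\prod_B\prod_{i\in B}\mathcal E\{Z_i^{s_i}\}^{\ell_B}=\prod_i\|Z_i\|_{s_i}^r.\qquad∎$$

### A.3. Proof of Lemma 3

Choose $t\in(\kappa,s)$ at which the convex function $\Lambda$ is differentiable. Then $\Lambda(t)>0$ and $\gamma_0=\Lambda'(t)>0$. Choose $\epsilon>0$ with $t(\gamma_0+\epsilon)\le s(\gamma_0-\epsilon)$, and put $\gamma=\gamma_0-\epsilon$.

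Let $Z=\|A_\sigma\|$ for a random word of length $m$. For $0<\delta<t$,
$$\mathcal E\{Z^t;\,Z>e^{m(\gamma_0+\epsilon)}\}\le e^{-\delta m(\gamma_0+\epsilon)}\mathcal E\{Z^{t+\delta}\},\qquad \mathcal E\{Z^t;\,Z<e^{m\gamma}\}\le e^{\delta m\gamma}\mathcal E\{Z^{t-\delta}\}.$$
For small $\delta$, both right sides have exponential rate less than $\Lambda(t)$. For large $m$, the event $e^{m\gamma}\le Z\le e^{m(\gamma_0+\epsilon)}$ therefore contributes at least $\frac12\mathcal E\{Z^t\}\ge1$ to $\mathcal E\{Z^t\}$. Its probability is at least $e^{-tm(\gamma_0+\epsilon)}\ge e^{-s\gamma m}$. ∎

### A.4. Proof of Lemma 4

Put $w(k)=(A_1-A_0)x(k)+bu(k)$, so that $x(k+1)=A_0x(k)+\theta(k)w(k)$. Thus $w(k)$ is the change in the next state caused by receiving packet $k$ instead of losing it. All these signals vanish for $k<0$.

*Step 1: recovering the input from $w$.* Write $\det(zI-A_0)=\sum_{l=0}^n\chi_lz^l$ and $f(j)=\sum_l\chi_lu(j+l)$. Substitute
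$$x(j+l)=A_0^lx(j)+\sum_{t<l}A_0^{l-1-t}\theta(j+t)w(j+t)$$
into $bu=w-(A_1-A_0)x$. The terms in $x(j)$ cancel by the Cayley–Hamilton theorem, leaving

$$b\,f(j)=\sum_{l=0}^n\chi_l\Big[w(j+l)-(A_1-A_0)\sum_{t=0}^{l-1}A_0^{l-1-t}\theta(j+t)w(j+t)\Big].\tag{A.1}$$

The right side is a combination, with bounded coefficients, of vectors $A_\pi w(j+t)$ with $|\pi|\le n$ and $0\le t\le n$.

The sequence $u(k)$ is obtained from $f(k-n)$ through $n$ filters $(1-\lambda z^{-1})^{-1}$, one for each eigenvalue $\lambda$ of $A_0$. Since $|\lambda|\le1$, each filter increases the maximum over $[0,J]$ by a factor at most $J+1$. Thus
$$U:=\max_{k\le J}|u(k)|\le(J+1)^n\max_{j\le J-n}|f(j)|.$$

Apply (9) to $X=A_\sigma$, multiply by this maximal $|f(j)|$, and use (A.1). For every $\sigma\in\mathcal W$ and every loss pattern, we obtain

$$LU\le C(J+1)^n\sum_{j=0}^J\ \sum_{|\pi|<2n,\ |\pi'|<n}|cA_{\pi'}A_\sigma A_\pi w(j)|.\tag{A.2}$$

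*Step 2: each term is a difference of two outputs.* Let $y[\tau]$ be the output at time $|\tau|$ when the loss pattern begins with $\tau$. The vector $w(j)$ depends only on the word $\tau=\theta(0)\cdots\theta(j-1)$. Two trajectories whose patterns differ only at time $j$ receive the same input afterwards. Therefore

$$cA_{\pi'}A_\sigma A_\pi w(j)=y[\tau1\pi\sigma\pi']-y[\tau0\pi\sigma\pi'].\tag{A.3}$$

These words have length less than $J+m+3n$. The block $\sigma$ starts at time $l=j+1+|\pi|\in[1,J+2n]$. Since $\pi$ and $\pi'$ have bounded length, (3) gives $\mu(\tau)\mu(\sigma)\le C\mu(\tau t\pi\sigma\pi')$ for $t\in\{0,1\}$.

*Step 3: averaging.* Let $Y=\max_{k\le J+m+3n}|y(k)|$. Let $\mathcal W_l$ be the event that $\theta(l)\cdots\theta(l+m-1)\in\mathcal W$. Average (A.2) over the loss pattern, multiply by $\mu(\sigma)$, and sum over $\sigma\in\mathcal W$. For fixed $j,t,\pi,\pi'$, Step 2 gives
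$$\sum_{|\tau|=j}\ \sum_{\sigma\in\mathcal W}\mu(\tau)\mu(\sigma)\,\big|y[\tau t\pi\sigma\pi']\big|\le C\,\mathcal E_\mu\{Y\mathbf 1_{\mathcal W_l}\}.$$
Each $l$ arises from a bounded number of choices of $j,t,\pi,\pi'$. Hence
$$\mu(\mathcal W)\,LU\le C(J+1)^n\sum_{l=1}^{J+2n}\mathcal E_\mu\{Y\mathbf 1_{\mathcal W_l}\}.$$

Define $\hat\mu=(J+2n)^{-1}\sum_{l=1}^{J+2n}\mu(\,\cdot\mid\mathcal W_l)$. By stationarity $\mu(\mathcal W_l)=\mu(\mathcal W)$, so $\hat\mu\le\mu/\mu(\mathcal W)$. The last inequality then gives (12). ∎

### A.5. Proof of Theorem 2

In this proof, constants depend only on the set of designs. We first prove statement 1, assuming that $\nu_0$ is square summable.

*Step 1: losses as inputs to the ideal platoon.* Put $\bar\theta_i=1-\theta_i$, $w_i=(A_{i,1}-A_{i,0})x_i+b_iy_{i-1}$ and $\tilde w_i=\bar\theta_iw_i$. Then $x_i(k+1)=A_{i,1}x_i(k)+b_iy_{i-1}(k)-\tilde w_i(k)$. Hence

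$$y_i=T_iy_{i-1}-W_i\tilde w_i,\qquad w_i=V_iy_{i-1}-Q_i\tilde w_i,\qquad \zeta_i=S_iy_{i-1}+H_iW_i\tilde w_i,\tag{A.4}$$

where, omitting $i$,
$$W=c(zI-A_1)^{-1},\quad Q=(A_1-A_0)(zI-A_1)^{-1},\quad V=(zI-A_0)(zI-A_1)^{-1}b,\quad S=1-HT.$$
All these transfer functions are stable, and $W$ and $Q$ are strictly proper. By (8),
$$(zI-A_1)(\xi+(z-1)\eta)=b+(z-1)^2\eta,\qquad (zI-A_0)(\xi+(z-1)\eta)=(z-1)^2\eta.$$
It follows that $V$ and $S$ have double zeros at $z=1$. On the unit circle, with $\beta=|1-z|^2$, we thus have $|V_i|,|S_i|\le C\beta$ and $|T_i|\le1-\epsilon_0\beta$.

Eliminating the followers' positions in (A.4) gives $w_i=f_i-\sum_{j\le i}F_{ij}\tilde w_j$, where
$$f_i=V_iT_{i-1}\cdots T_1y_0,\qquad F_{ii}=Q_i,\qquad F_{ij}=V_iT_{i-1}\cdots T_{j+1}W_j\quad(j<i).$$
Every $F_{ij}$ is strictly causal. We record three bounds, using $\beta\sum_{l\ge0}(1-\epsilon_0\beta)^l\le1/\epsilon_0$.

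(a) Write $V_iy_0=(1-z^{-1})^{-1}V_i\nu_0$. Parseval's identity gives $\sum_{i,k}|f_i(k)|^2\le C\sum_k\nu_0(k)^2$.

(b) For $j<i$, we have $\|F_{ij}(z)\|\le C\beta(1-\epsilon_0\beta)^{i-j-1}$ on the unit circle. The row and column sums of these bounds are at most $C/\epsilon_0$. By the Schur test at each frequency, the operator with blocks $F_{ij}$, $i-j>R$, has $\ell^2$ gain at most some $C_2$ that is independent of $N$ and $R$.

(c) One summable sequence $\phi\ge0$, with sum $C_1$, dominates the impulse responses of all $T_i,V_i,W_i,Q_i$. The impulse response of $F_{ij}$ is therefore dominated by the convolution power $\phi^{*(i-j+1)}$.

Choose $\epsilon\in(0,1)$ with $\epsilon C_1\le1/3$ and $\epsilon C_2\le1/4$. Put $q_0=\epsilon^8$ and $q=q_0^{R+1}$.

*Step 2: expansion within the range of dependence.* Let $g_i=f_i-\sum_{j<i-R}F_{ij}\tilde w_j$. This signal is a function of the channels $1,\dots,i-R-1$, so it is independent of the channels $i,\dots,N$. We have
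$$\tilde w_i=\bar\theta_i\Big(g_i-\sum_{i-R\le j\le i}F_{ij}\tilde w_j\Big).$$

Iterating this identity writes $\tilde w_i(k)$ as a finite sum over paths $(i_0,k_0),\dots,(i_l,k_l)=(i,k)$, with $0\le i_t-i_{t-1}\le R$ and $k_t>k_{t-1}$. The term of a path is bounded by
$$|g_{i_0}(k_0)|\ \prod_{t=0}^l\bar\theta_{i_t}(k_t)\ \prod_{t=1}^l\phi^{*(i_t-i_{t-1}+1)}(k_t-k_{t-1}).$$
The first factor is independent of the product of loss indicators.

Let $P$ be the probability that all $l+1$ packets of the path are lost, and let $D=i_l-i_0$. We bound $P$ in two ways.

First, any $m$ prescribed packets of one channel are all lost with probability at most $q^m$. Lemma 2, with $r=1$ and $s_i=R+1$, gives $P\le q^{(l+1)/(R+1)}=q_0^{l+1}$.

Second, select $i_0$, and then repeatedly select the first visited channel that is more than $R$ beyond the last selected one. Consecutive selected channels are at most $2R$ apart, and $i_l$ is within $R$ of the last one. At least $D/(2R+2)$ channels are therefore selected. They are independent, so $P\le q^{D/(2R+2)}=q_0^{D/2}$.

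The geometric mean of the two bounds gives $P^{1/2}\le\epsilon^{l+1+D}$.

*Step 3: summation.* Put $\psi(m,k)=\epsilon^{m+1}\phi^{*(m+1)}(k)$ for $m,k\ge0$. Its sum is $\sum_{m\ge0}(\epsilon C_1)^{m+1}\le1/2$. By Step 2 and Minkowski's inequality, the array $\|\tilde w_i(k)\|_2$ is dominated by the convolution, in both indices, of the array $\|g_i(k)\|_2$ with $\epsilon\sum_{l\ge0}\psi^{*l}$.

For a finite horizon $J$, write $\|X\|_{[J]}^2=\sum_i\sum_{k\le J}\mathcal E\{|X_i(k)|^2\}$. This is finite for all our signals. Young's inequality, causality and (b) give
$$\|\tilde w\|_{[J]}\le2\epsilon\|g\|_{[J]}\le2\epsilon\|f\|_{[J]}+\tfrac12\|\tilde w\|_{[J]}.$$
Using (a) and letting $J\to\infty$, we obtain

$$\sum_{i,k}\mathcal E\{|\tilde w_i(k)|^2\}\le C\sum_k\nu_0(k)^2.\tag{A.5}$$

By (A.4), $\zeta_i$ has the same form as $w_i$, with $S_i$ in place of $V_i$ and $-H_iW_i$ in place of $Q_i$. The arguments for (a) and (b), now applied to all $j<i$, together with (A.5), bound the first term of (19). For the second term,
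$$\nu_i=T_i\cdots T_1\nu_0-\sum_{j\le i}(1-z^{-1})T_i\cdots T_{j+1}W_j\tilde w_j.$$
Apply the Cauchy–Schwarz inequality in $j$ at each frequency. Since $\sum_{j\le i}\beta(1-\epsilon_0\beta)^{2(i-j)}\le1/\epsilon_0$, the bound follows from (A.5). This proves statement 1.

*Statement 2.* Each design satisfies Assumption 2 when the loss rate is small. Proposition 1 thus gives it a word $\sigma$ with $\rho(A_\sigma)>1$. Let $q_1$ be the largest of the numbers $\rho(A_\sigma)^{-2/|\sigma|}$ over the designs.

If $q_1^{R+1}<q\le1/2$, then $\mu(\sigma)\ge q^{|\sigma|}$, and (11) gives
$$\kappa\le\frac{|\sigma|\log(1/q)}{\log\rho(A_\sigma)}<2(R+1).$$
Hence $\Sigma_R>1/2$. A maneuver with square-summable speed deviation has bounded acceleration, so statement 2 of Theorem 1 applies. ∎
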